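# Max-convolution identities for joint laws and for sums of arbitrary positive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ueda proved that the limit map in the law of large numbers for free multiplicative convolution turns normalized free additive convolution powers of a measure on $[0,\infty)$ into free max-convolution powers. We extend this identity to the full noncommutative joint law of a tuple of positive operators in a tracial probability space, each coordinate being given its own free Haar unitary phase. We then show, by a Fock space construction, that the passage from sums to spectral maxima requires no independence. As a consequence, the free and Boolean homomorphisms of Hasebe and Ueda extend to not necessarily tracial joint laws, in the free case with amalgamation over any von Neumann algebra. These extensions are injective on laws of densely defined operators.

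## 1 Introduction

Let $\mathcal P_+$ be the set of probability measures on $[0,\infty)$. We write $D_c(\mu)$ and $\mu^{\alpha}$ for the images of $\mu$ under $u\mapsto cu$ and $u\mapsto u^\alpha$. Tucci [T10] and Haagerup and Möller [HM13] found the law of large numbers for the free multiplicative convolution $\boxtimes$: for every $\mu\in\mathcal P_+$, the measures $(\mu^{\boxtimes n})^{1/n}$ converge weakly to a measure $\Phi(\mu)$.

The free max-convolution $\vee_{\rm f}$ of Ben Arous and Voiculescu [BV06] describes the maximum of free variables in the spectral order. Its Boolean counterpart $\vee_{\rm b}$ is due to Vargas and Voiculescu [VV21]. Ueda [U20, Theorems 1.1 and 1.2] discovered that $\Phi$ links them to the additive convolutions $\boxplus$ and $\uplus$:
$$
\Phi(D_{1/t}(\mu^{\boxplus t}))=\Phi(\mu)^{\vee_{\rm f}t}\quad(t\ge1),\qquad 
\Phi(D_{1/t}(\mu^{\uplus t}))=\Phi(\mu)^{\vee_{\rm b}t}\quad(t>0).\tag{1.1}
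$$

Hasebe and Ueda [HU21] went on to treat two different measures. With $\pi$ the Marchenko–Pastur law, they proved that
$$
\Theta(\mu):=\Phi(\pi^{-1}\boxtimes\mu),\qquad \Xi(\mu):=\Phi(\pi^{-1}\boxtimes\pi\boxtimes\mu)\tag{1.2}
$$
are homomorphisms from $\boxplus$ to $\vee_{\rm f}$ and from $\uplus$ to $\vee_{\rm b}$, respectively. They also pointed out that a conceptual explanation of these connections was missing. An analogue of the free identity for polynomials appears in [AFPU24, Section 10]. These results all concern scalar distributions in one variable.

In Section 3.1 we extend the free identity in (1.1) to several noncommuting variables. Let $\mathcal T_+^d$ be the set of joint laws of $d$-tuples of positive selfadjoint operators, possibly unbounded, affiliated with a tracial $W^*$-probability space. Sums, maxima and dilations of tuples are taken coordinatewise (see Section 2.2).

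Given $a=(a_1,\dots,a_d)\sim\mu$, take Haar unitaries $u_j$ such that $W^*(a),u_1,\dots,u_d$ are $*$-free. Let $T^{(1)},T^{(2)},\dots$ be $*$-free copies of the tuple $(u_ja_j^{1/2})_j$, and put
$$
\Pi_{n,j}:=\big|T_j^{(n)}\cdots T_j^{(1)}\big|^2 .
$$
Then $\Pi_{n,j}\sim\mu_j^{\boxtimes n}$, where $\mu_j$ is the law of $a_j$. The phases $u_j$ do not affect these marginals, but they are part of our definition of the joint law.

**Theorem 1.1.** For $\mu\in\mathcal T_+^d$, the tuples $(\Pi_{n,j}^{1/n})_j$ converge in law to some $\Phi(\mu)\in\mathcal T_+^d$. The map $\Phi:\mathcal T_+^d\to\mathcal T_+^d$ is injective, and
$$
\Phi(D_{1/t}(\mu^{\boxplus t}))=\Phi(\mu)^{\vee_{\rm f}t},\qquad t\ge1.
$$

In Section 3.2 we remove both independence and equality of distributions. Without a trace, a sum of unbounded operators need not be densely defined. We therefore work with *positive variables*, which may take the value $\infty$ (Section 2.1).

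Let $a=(a_i)_{i\in I}$ be a finite family of positive variables on a Hilbert space $H$, and let $\xi\in H$ be a unit vector. Put
$$
K_I:=L^2(0,\infty)\otimes\mathbb C^I,\qquad \mathcal F_I:=\bigoplus_{n\ge0}(H\otimes K_I)^{\otimes n}\otimes H .
$$
Operators on $H$ act on the leftmost tensor factor, and $\mathbb E:B(\mathcal F_I)\to B(H)$ denotes compression to the summand $H$. For real $f\in L^2(0,\infty)$, let $s_i(f)\zeta:=\xi\otimes f\delta_i\otimes\zeta$. We define $Y^\xi(a)=(Y_i)_{i\in I}$ by declaring the spectral subspace of $Y_i$ for $[0,y]$, $y>0$, to be
$$
\mathcal N_i(y):=\Big\{\zeta\in{\rm Dom}(a_i^{1/2}):\ s_i(f)^*\zeta=\big({\textstyle\int f}\big)\,a_i^{1/2}\zeta\ \text{ for all real } f\in L^2(0,1/y)\Big\}.\tag{1.3}
$$
For a bounded operator $x$, let $Y_i[x]$ be the positive variable with spectral subspaces $\{\zeta:x\zeta\in\mathcal N_i(y)\}$.

**Theorem 1.2.** Let $(a_i)_{i\in I}$ be an arbitrary finite family of positive variables on $H$, and let $(I_j)_{j\in J}$ be a partition of $I$. Let $\xi,\xi'\in H$ be unit vectors, and let $x_i\in B(H)$ satisfy $x_i^*\xi=\xi'$ for all $i$. Put $Y=Y^\xi(a)$ and
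$$
W_j:=\bigvee_{i\in I_j}Y_i[x_i],\qquad c_j:=\sum_{i\in I_j}x_i^*a_ix_i,\qquad Y':=Y^{\xi'}(c).
$$
Then, for all bounded Borel functions $g_l$, all $j_l\in J$ and all $m_l\in B(H)$,
$$
\mathbb E\big[g_1(W_{j_1})m_1\cdots m_{k-1}g_k(W_{j_k})\big]
=\mathbb E\big[g_1(Y'_{j_1})m_1\cdots m_{k-1}g_k(Y'_{j_k})\big].
$$

For $x_i=1$, this says that the construction takes every sum to the corresponding maximum. The construction also preserves free independence and, with another choice of $\xi$, Boolean independence. Together these facts explain (1.1) and (1.2), and they give the next two theorems, proved in Sections 3.3 and 3.4.

Let $\overline{\mathcal P}{}_+^d(B)$ be the set of $B$-valued joint laws of $d$ positive variables. Let $\mathcal P_+^d(B)$ be the subset coming from densely defined operators.

**Theorem 1.3.** Let $B$ be a von Neumann algebra with a normal state $\psi_0$. The construction (1.3) induces a map $\Theta$ of $\overline{\mathcal P}{}_+^d(B)$ into itself such that
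$$
\Theta(\mu\boxplus\nu)=\Theta(\mu)\vee_{\rm f}\Theta(\nu),\qquad \Theta(\mu^{\boxplus t})=\Theta(\mu)^{\vee_{\rm f}t}\quad(t\ge1),
$$
where all convolutions are taken with amalgamation over $B$. It maps $\mathcal P_+^d(B)$ injectively into itself. For $B=\mathbb C$ and $d=1$ it agrees with (1.2) on $\mathcal P_+$.

**Theorem 1.4.** The construction (1.3) induces a map $\Xi$ of $\overline{\mathcal P}{}_+^d(\mathbb C)$ into itself such that
$$
\Xi(\mu\uplus\nu)=\Xi(\mu)\vee_{\rm b}\Xi(\nu),\qquad \Xi(\mu^{\uplus t})=\Xi(\mu)^{\vee_{\rm b}t}\quad(t>0).
$$
It maps $\mathcal P_+^d(\mathbb C)$ injectively into itself. For $d=1$ it agrees with (1.2) on $\mathcal P_+$.

Theorem 1.1 and Theorems 1.2–1.4 rest on different constructions. For $d\ge2$ we do not claim that $\Theta$ or $\Xi$ preserves traciality or arises from a law of large numbers.

Several ingredients come from earlier work. The existence of the limit in Theorem 1.1 is close in spirit to the convergence of $|T^n|^{1/n}$ proved by Haagerup and Schultz [HS09]. Creation operators over an algebra, and their relation to freeness, are studied in [P97, Sh98]. For scalar $a_i$, the space (1.3) is the kernel of a free Poisson variable in Speicher's Fock model [Sp90]. The link between free Poisson variables and free extremes goes back to [BV06, BK10].

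In Section 4 we recover (1.1) and give examples, including a bi-free form of the identity.

## 2 Preliminaries

### 2.1 Positive variables and the spectral maximum

A *positive variable* $a$ on $H$ is a projection-valued measure on $[0,\infty]$. Equivalently, it is an increasing right-continuous family of projections $Q_a(y)=1_{[0,y]}(a)$, $0<y<\infty$. It is *finite* if $1_{\{\infty\}}(a)=0$, that is, if it is a positive selfadjoint operator. It is *in* a von Neumann algebra if its spectral projections are.

We write $a^{1/2}$ for the square root of the part of $a$ on $1_{[0,\infty)}(a)H$. Through $h\mapsto\|a^{1/2}h\|^2$, positive variables correspond to closed positive forms whose domains need not be dense. For bounded $x,x_i$ we use three operations.

- The *spectral maximum* is given by $Q_{a\vee b}(y)=Q_a(y)\wedge Q_b(y)$.
- The variable $a[x]$ is defined by letting $1-Q_{a[x]}(y)$ be the range projection of $x^*(1-Q_a(y))$.
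- The finite sum $\sum_i x_i^*a_ix_i$ corresponds to the form $\sum_i\|a_i^{1/2}x_ih\|^2$ on its natural domain.

These satisfy
$$
\begin{gathered}
Q_{a\vee b}(y)=1_{\{0\}}\big(2-Q_a(y)-Q_b(y)\big),\qquad Q_{a[x]}(y)=1_{\{0\}}\big(x^*(1-Q_a(y))x\big),\\
\Big(1+\sum_i x_i^*a_ix_i\Big)^{-1}=\lim_{n\to\infty}\Big(1+\sum_i x_i^*\min(a_i,n)x_i\Big)^{-1}.
\end{gathered}\tag{2.1}
$$
The limit is strong, by the monotone convergence theorem for forms [Si78].

### 2.2 Joint laws and their convolutions

Let $E:M\to B$ be a normal conditional expectation between von Neumann algebras, not necessarily faithful. The *law* of a tuple $a$ in $M$ is the collection of its *moments*
$$
E\big[g_1(a_{j_1})\beta_1\cdots\beta_{k-1}g_k(a_{j_k})\big],
$$
where the $g_l$ are bounded Borel functions and $\beta_l\in B$. We call $k$ the *length* of the moment. Convergence in $\mathcal T^d_+$ means convergence of the moments with $g_l$ bounded and continuous on $[0,\infty)$. By (2.1) and normality, the joint law of the outputs of our three operations depends only on the joint law of the inputs.

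**Free convolutions.** If $a\sim\mu$ and $b\sim\nu$ are free over $B$, then $\mu\boxplus\nu$ and $\mu\vee_{\rm f}\nu$ are the laws of $(a_j+b_j)_j$ and $(a_j\vee b_j)_j$.

For $t\ge1$, let $p$ be a projection which commutes with $B$, is free from $a$ over $B$, and has $E(p)=1/t$. We define
$$
(t\,pa_jp)_j\sim\mu^{\boxplus t},\qquad (a_j[p])_j\sim\mu^{\vee_{\rm f}t}\qquad\text{with respect to } E_p:=tE(p\,\cdot\,p).\tag{2.2}
$$
These variables commute with $p$, so one may equally work in $pMp$.

The map $m\mapsto t\,pmp$ multiplies all joint free cumulants of elements of $W^*(B,a)$ by $t$ [NS96, Application 1.11; Sh13]. Apply this to the elements $\min(a_j,n)$ and $1-Q_{a_j}(y)$, and use (2.1). It follows that (2.2) gives the $t$-fold convolutions when $t$ is an integer. On $\mathcal P_+$ it gives the usual powers; in particular, the max-power replaces a distribution function $F$ by $\max\{tF-(t-1),0\}$.

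**Boolean convolutions.** Here $B=\mathbb C$. Realize $a$ and $b$ on spaces $H_k=\mathbb C\Omega\oplus H_k^\circ$, $k=1,2$, with the state $\varphi=\langle\,\cdot\,\Omega,\Omega\rangle$. Extend operators by zero to $\mathbb C\Omega\oplus H_1^\circ\oplus H_2^\circ$. Then $B(H_1)$ and $B(H_2)$ are Boolean independent, meaning that $\varphi$ factorizes over alternating products. The laws of $(a_j+b_j)_j$ and $(a_j\vee b_j)_j$ are $\mu\uplus\nu$ and $\mu\vee_{\rm b}\nu$.

For $t>0$ put $x_t=1+(\sqrt t-1)P_\Omega$, where $P_\Omega$ is the projection onto $\mathbb C\Omega$. We define
$$
(x_ta_jx_t)_j\sim\mu^{\uplus t},\qquad (a_j[x_t])_j\sim\mu^{\vee_{\rm b}t}.\tag{2.3}
$$
The map $m\mapsto x_tmx_t$ multiplies the Boolean cumulants $\varphi(m_1P_\Omega^\perp m_2\cdots P_\Omega^\perp m_k)$ by $t$. As above, (2.3) therefore agrees with repeated convolution for integer $t$, and with the usual powers on $\mathcal P_+$.

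### 2.3 Limit theorem for free multiplicative convolution

For $\mu\in\mathcal P_+$ and $\lambda>0$, put
$$
G_\mu(\lambda):=\int\frac{d\mu(u)}{\lambda+u},\qquad k_\mu(\lambda):=\frac1{G_\mu(\lambda)}-\lambda .
$$

**Proposition 2.1** ([HM13, Theorem 2]). The map $\Phi$ fixes Dirac measures. For any other $\mu\in\mathcal P_+$, we have $\Phi(\mu)(\{0\})=\mu(\{0\})$ and $\Phi(\mu)([0,1/S_\mu(q-1)])=q$ for $\mu(\{0\})<q<1$, where $S_\mu$ is the $S$-transform.

In particular $\Phi$ is injective on $\mathcal P_+$. For non-Dirac $\mu$, the substitution $q=\lambda G_\mu(\lambda)$ gives
$$
\Phi(\mu)([0,k_\mu(\lambda)])=\lambda G_\mu(\lambda),\qquad\lambda>0.\tag{2.4}
$$

In the rest of this subsection, $\tau$ is a faithful normal tracial state on $M$. The operators affiliated with $M$ form a topological $*$-algebra under convergence in measure. The definition of $b[x]$ makes sense for affiliated $x$, and $b[x]$ is finite if $b$ is. We have $b[x][x']=b[xx']$, and $b[w]=w^*bw$ for a unitary $w$.

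**Lemma 2.2.** Let $N,A_1,\dots,A_d$ be free von Neumann subalgebras of $M$.

1. If $w_j\in N$ are unitaries, then $N,w_1^*A_1w_1,\dots,w_d^*A_dw_d$ are free.
2. If $u_j\in A_j$ are Haar unitaries, then $N,u_1^*Nu_1,\dots,u_d^*Nu_d$ are free.
3. If $p\in N$ is a nonzero projection, then the sets $pNp,pA_1p,\dots,pA_dp$ are free in $pMp$.

*Proof.* For (1), consider an alternating product of centered elements. Between consecutive letters from $A_j$ and $A_k$ stands an element of $N$, which is centered if $j=k$. If $j\ne k$, split it into a scalar and a centered part. Every resulting word is alternating and centered, so it has trace zero. In (2), an alternating centered product is already such a word in $N,A_1,\dots,A_d$. Part (3) follows from [NS96, Applications 1.11 and 1.13]. ∎

We write $E_N$ for the trace-preserving conditional expectation onto $N$. We need Biane's subordination theorem on the negative axis.

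**Proposition 2.3** ([B98, Theorem 3.6]). Let $a,e$ be nonzero finite positive variables, with $a$ in $N$ and $e$ free from $N$. For each $\alpha>0$ there is $\omega(\alpha)>0$ such that
$$
E_N\big[(1+\alpha a^{1/2}ea^{1/2})^{-1}\big]=(1+\omega(\alpha)a)^{-1}.
$$

The next lemma is a tracial version of the Kato-type limit theorems in [H18, NaS24].

**Lemma 2.4.** Let $b_n,b$ be finite positive variables in an abelian subalgebra of $M$, with $b_n^{1/n}\to b$ almost everywhere. Let $x$ be affiliated with $M$. Then
$$
\big\|g\big((x^*b_nx)^{1/n}\big)-g(b[x])\big\|_2\to0
$$
for every bounded continuous $g$.

*Proof.* Put $L=b[x]$. Fix $y>0$ which is not an atom of the law of $L$, and let $P_n=1_{[0,y^n]}(x^*b_nx)$. By approximation with step functions, it suffices to prove $\|P_n-Q_L(y)\|_2\to0$.

Let $0<y'<y$, $e=Q_b(y')$ and $Q=Q_L(y')$. Since $xQ=exQ$,
$$
0\le Q(1-P_n)Q\le y^{-n}Qx^*b_nxQ=Qx^*(y^{-n}b_ne)xQ\longrightarrow0
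$$
in measure. Hence $\|(1-P_n)Q_L(y')\|_2\to0$.

Now let $y''>y$, $e'=1-Q_b(y'')$ and $d_n=y^{-n/2}b_n^{1/2}$. Then $\|P_nx^*d_n\|\le1$, and $(1+d_n)^{-1}e'\to0$ almost everywhere. Therefore
$$
P_nx^*e'=(P_nx^*+P_nx^*d_n)(1+d_n)^{-1}e'\longrightarrow0
$$
in measure. Multiply on the right by the generalized inverse of $x^*e'$, which is affiliated with $M$. We get $P_n(1-Q_L(y''))\to0$ in measure, and hence in $\|\cdot\|_2$. Letting $y'\uparrow y$ and $y''\downarrow y$ completes the proof. ∎

### 2.4 The Fock space variables

We return to (1.3) and put $\psi=\langle\,\cdot\,\xi,\xi\rangle$. For $m\in B(H)$,
$$
s_i(f)^*\,m\,s_{i'}(f')=\delta_{ii'}\,\psi(m)\int ff',\qquad s_i(f)^*H=\{0\}.\tag{2.5}
$$

For a von Neumann algebra $M\subset B(H)$, let $\widetilde M$ be generated by $M$ and the $s_i(f)$. An *ordered word* is a product of elements of $M$ and at least one letter of the form $s$ or $s^*$, in which no $s^*$ precedes an $s$. By (2.5), $M$ and the ordered words span a weakly dense $*$-subalgebra of $\widetilde M$, and $\mathbb E$ vanishes on ordered words. Thus $\mathbb E:\widetilde M\to M$ is a normal conditional expectation.

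**Lemma 2.5.** Formula (1.3) defines a positive variable $Y_i$. Moreover, $Q_{Y_i}(y)$ is the strong limit of a sequence of contractions which are polynomials in the $s_i(f)$, their adjoints, and bounded Borel functions of $a_i$. These polynomials depend only on $y$.

*Proof.* Drop the index $i$. By the spectral theorem, $\mathcal N(y)$ is the common kernel of the bounded operators
$$
(1+a)^{-1/2}s(f)^*-\big({\textstyle\int f}\big)\Big(\frac a{1+a}\Big)^{1/2},\qquad 1_{\{\infty\}}(a)s(f)^*,\qquad f\in L^2(0,1/y).
$$
So it is closed, and it increases with $y$. Since these operators are norm continuous in $f$, we have $\mathcal N(y)=\bigcap_{y'>y}\mathcal N(y')$, and a countable dense set of $f$ suffices. Enumerate the resulting operators as $Z_1,Z_2,\dots$, rescaled by constants independent of $a$ so that $\|Z_k\|^2\le2^{-k}$. Then $(1-\sum_{k\le n}Z_k^*Z_k)^n$ is within $n2^{-n}$ of $(1-\sum_{k}Z_k^*Z_k)^n$, which tends strongly to $Q_Y(y)$. ∎

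Consequently all joint moments of $Y$ can be computed from the relations (2.5).

**Lemma 2.6.** Suppose that the $a_i$ are finite. Then the $Y_i$ are finite. For $\lambda>0$, put $r=\lambda(\lambda+a_i)^{-1}$ and $Q=Q_{Y_i}(\lambda/\psi(r))$. Define $r',Q'$ in the same way from $i',\lambda'$. Then
$$
\mathbb E(Q)=r,\qquad \mathbb E(Q'mQ)=r'mr+\psi(r'mr)\,\Gamma\quad(m\in B(H)).\tag{2.6}
$$
Here $\Gamma=0$ if $i\ne i'$. If $i=i'$, then $\Gamma=\gamma\,a_irr'$, where $\gamma\ge0$ depends only on $\lambda,\lambda'$ and the $\psi$-law of $a_i$.

*Proof.* Drop the index $i$. Let $z>0$ and $\chi=1_{(0,z)}$. Suppose that $\eta\in H\cap{\rm Dom}(a^{1/2})$ satisfies $\langle\eta,\xi\rangle=1$ and $\rho:=z\|a^{1/2}\eta\|^2<1$. The operator $C\zeta:=\eta\otimes\chi\delta_i\otimes a^{1/2}\zeta$ satisfies
$$
\|a^{1/2}C\zeta\|^2=\rho\|a^{1/2}\zeta\|^2,\qquad\|C\zeta\|^2=z\|\eta\|^2\|a^{1/2}\zeta\|^2 .
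$$
Let $\zeta_0\in{\rm Dom}(a^{1/2})$ be annihilated by all $s(f)^*$ with $f\in L^2(0,z)$. Then $\zeta=\sum_{n\ge0}C^n\zeta_0$ converges in the graph norm of $a^{1/2}$. The equation $\zeta=\zeta_0+C\zeta$ shows that $\zeta\in\mathcal N(1/z)$.

If $\eta$ and $\zeta_0$ are fixed and $z\to0$, then $\zeta\to\zeta_0$. The vectors $\zeta_0$ which are admissible for some $z>0$ are dense, since functions vanishing near $0$ are dense in $L^2$. Hence $Y$ is finite.

Next choose $z=\psi(r)/\lambda$, $\eta=r\xi/\psi(r)$ and $\zeta_0=rh$ with $h\in H$. Then $\lambda\|\eta\|^2+\|a^{1/2}\eta\|^2=1/z$, so $\rho<1$. The equation for $\zeta$ reads
$$
\zeta=(\lambda+a)^{-1}\big(\lambda h+z^{-1}s(\chi)a^{1/2}\zeta\big).
$$
For $\omega\in\mathcal N(1/z)$ we have $s(\chi)^*\omega=za^{1/2}\omega$, and so
$$
\lambda\langle\zeta,\omega\rangle+\langle a^{1/2}\zeta,a^{1/2}\omega\rangle=\lambda\langle h,\omega\rangle+\langle a^{1/2}\zeta,a^{1/2}\omega\rangle .
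$$
Thus $h-\zeta\perp\mathcal N(1/z)$, that is,
$$
Qh=\zeta=rh+\eta\otimes\chi\delta_i\otimes a^{1/2}Qh.\tag{2.7}
$$
This gives $\mathbb E(Q)=r$, and the second formula of (2.6) for $i\ne i'$.

For $i=i'$, (2.7) gives
$$
\begin{aligned}
\langle mQh,Q'h'\rangle&=\langle mrh,r'h'\rangle+\min(z,z')\langle m\eta,\eta'\rangle\langle a^{1/2}Qh,a^{1/2}Q'h'\rangle,\\
\langle a^{1/2}Qh,a^{1/2}Q'h'\rangle&=(1-\theta)^{-1}\langle arr'h,h'\rangle ,
\end{aligned}
$$
where $\theta=\min(z,z')\langle a^{1/2}\eta,a^{1/2}\eta'\rangle$. This number is nonnegative, and it is less than $1$ by the Cauchy–Schwarz inequality. So (2.6) holds with $\gamma=\min(z,z')/[(1-\theta)\psi(r)\psi(r')]$. ∎

The last lemma transfers independence from $M$ to $\widetilde M$.

**Lemma 2.7.** Let $E:M\to B$ be a normal conditional expectation with $\psi\circ E=\psi$ on $M$. Let $M_1,M_2\subset M$ be von Neumann subalgebras which contain $B$ and are free over $B$. For disjoint $I_1,I_2\subset I$, let $\widetilde M_k$ be generated by $M_k$ and the $s_i(f)$ with $i\in I_k$. If $X_l\in\widetilde M_{k_l}$, $k_l\ne k_{l+1}$ and $E\mathbb E(X_l)=0$, then
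$$
\mathbb E(X_1\cdots X_n)=\mathbb E(X_1)\cdots\mathbb E(X_n).\tag{2.8}
$$
In particular, $\widetilde M_1$ and $\widetilde M_2$ are free over $B$ with respect to $E\mathbb E$.

*Proof.* By Kaplansky's density theorem and linearity, we may assume that each $X_l$ is either an ordered word or an element of $M_{k_l}\cap\ker E$. If no $X_l$ is an ordered word, (2.8) is trivial. Otherwise its right side is zero. So is its left side if the whole product is an ordered word.

In the remaining case, the product contains a factor
$$
s_i(f)^*\,mX_{l+1}\cdots X_{l'-1}m'\,s_{i'}(f'),\qquad l<l'.
$$
Here $s_i(f)^*m$ is the end of $X_l$, $m's_{i'}(f')$ is the beginning of $X_{l'}$, and the intermediate $X$'s lie in $M$. If $k_l\ne k_{l'}$, then $i\ne i'$. If $k_l=k_{l'}$, then $l'\ge l+2$, and freeness gives $E(mX_{l+1}\cdots X_{l'-1}m')=0$. In both cases the factor vanishes by (2.5). ∎

## 3 Proof of main theorems

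### 3.1 Proof of Theorem 1.1

**Step 1: the limit.** Write $T_j^{(1)}=u_ja_j^{1/2}$. Then
$$
\Pi_{n,j}=a_j^{1/2}b_{n,j}a_j^{1/2},\qquad b_{n,j}:=u_j^*\big|T_j^{(n)}\cdots T_j^{(2)}\big|^2u_j .
$$
By Lemma 2.2(2), $W^*(a),b_{n,1},\dots,b_{n,d}$ are free. By induction $b_{n,j}\sim\mu_j^{\boxtimes(n-1)}$, so the law of $b_{n,j}^{1/n}$ tends to $\Phi(\mu_j)$.

Take copies $A_j$ of $L^\infty(0,1)$ such that $W^*(a),A_1,\dots,A_d$ are free. Replace $b_{n,j}$ by its quantile function, regarded as a variable in $A_j$. For each $n$, this does not change the law of $(\Pi_{n,j})_j$. Now $b_{n,j}^{1/n}$ converges almost everywhere to some $b_j\sim\Phi(\mu_j)$. By Lemma 2.4, the limit $\Phi(\mu)$ exists and is the law of
$$
L_j:=b_j[a_j^{1/2}],\qquad\text{where } b_j\sim\Phi(\mu_j)\text{ and } W^*(a),b_1,\dots,b_d\text{ are free}.\tag{3.1}
$$
Since $\Pi_{n,j}\sim\mu_j^{\boxtimes n}$, we also have $L_j\sim\Phi(\mu_j)$.

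**Step 2: the identity.** Let $p$ be a projection of trace $1/t$ which is free from $W^*(a,b_1,\dots,b_d)$. Put $N=W^*(a,p)$ and $c_j=pa_jp$. In $pMp$ we have
$$
(c_j)_j\sim D_{1/t}(\mu^{\boxplus t}),\qquad (L_j[p])_j\sim\Phi(\mu)^{\vee_{\rm f}t}.
$$
As $N$ is a finite algebra, polar decomposition gives unitaries $w_j\in N$ with $a_j^{1/2}p=w_jc_j^{1/2}=w_jpc_j^{1/2}$. Hence
$$
L_j[p]=b_j[a_j^{1/2}p]=b_j'[c_j^{1/2}],\qquad b_j':=(w_j^*b_jw_j)[p].
$$
By Lemma 2.2(1), (3) and formula (2.1), $pNp,b_1',\dots,b_d'$ are free in $pMp$. The law of $b_j'$ there is $\Phi(\mu_j)^{\vee_{\rm f}t}$, which equals $\Phi(D_{1/t}(\mu_j^{\boxplus t}))$ by the one-variable identity (1.1). So $(L_j[p])_j$ is exactly the model (3.1) for the tuple $c$. This proves the identity.

**Step 3: a conditional expectation.** Now put $N=W^*(a)$. If $\mu_j$ is not a Dirac measure, we claim that
$$
E_N\big[Q_{L_j}(k_{\mu_j}(\lambda))\big]=\lambda(\lambda+a_j)^{-1},\qquad\lambda>0.\tag{3.2}
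$$
Apply Proposition 2.3 with $e=1-Q_{b_j}(k_{\mu_j}(\lambda))$, and let $\alpha\uparrow\infty$. The resolvents decrease to the kernel projection of $a_j^{1/2}ea_j^{1/2}$, which is $Q_{L_j}(k_{\mu_j}(\lambda))$. Thus the left side of (3.2) is either $1_{\{0\}}(a_j)$ or $(1+\omega a_j)^{-1}$ for some $\omega>0$. Its trace is $\lambda G_{\mu_j}(\lambda)>\mu_j(\{0\})$ by (2.4). This forces the second alternative, with $\omega=1/\lambda$.

**Step 4: injectivity.** By Proposition 2.1, $\Phi(\mu)$ determines the marginals $\mu_j$. We may discard the coordinates with Dirac marginals. We show by induction on $k\ge2$ that $\Phi(\mu)$ determines the moments of $a$ of length $k$.

By traciality we may assume $j_1\ne j_2\ne\dots\ne j_k\ne j_1$. The functions $u\mapsto\lambda/(\lambda+u)$, $\lambda>0$, span a dense subspace of $C_0[0,\infty)$. So it suffices to determine $\tau(r_1\cdots r_k)$ for $r_l=\lambda_l(\lambda_l+a_{j_l})^{-1}$. Let $Q_l$ be the spectral projection of $L_{j_l}$ which corresponds to $r_l$ in (3.2).

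By (3.2) and Kaplansky's theorem, $Q_l-r_l$ is a bounded $\|\cdot\|_2$-limit of linear combinations of words of a special kind. Their letters are centered, lie alternately in $W^*(a_{j_l})$ and $W^*(b_{j_l})$, and include at least one $b$-letter. The approximation can be chosen to depend only on $\mu_{j_l}$ and $\lambda_l$. Hence
$$
\tau(Q_1\cdots Q_k)-\tau(r_1\cdots r_k)\tag{3.3}
$$
is a limit of linear combinations of terms $\tau(X_1\cdots X_k)$. Each $X_l$ is either $r_l$ or such a word, and at least one is a word.

Rotate such a term into the form $\tau(h_1m_1\cdots h_nm_n)$, where the $h$'s are the $b$-letters and the $m$'s lie in $N$. By [NS06, Theorem 14.4], it equals
$$
\sum_{\sigma\in NC(n)}\kappa_\sigma[h_1,\dots,h_n]\;\tau_{K(\sigma)}[m_1,\dots,m_n],
$$
where $\kappa$ denotes free cumulants and $K$ the Kreweras complement. There are two cases.

*Case I: each block of $\sigma$ lies within a single $X_l$.* Take an interval block. If it is a singleton, its cumulant is zero. Otherwise it encloses a centered letter which is a singleton of $K(\sigma)$. In both cases the summand vanishes.

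*Case II: a block joins letters of $X_l$ and $X_{l'}$ with $l\neq l'$.* Its cumulant vanishes unless $j_l=j_{l'}$. In that case, both cyclic arcs between $l$ and $l'$ contain a further position. Each block of $K(\sigma)$ lies on one side of the chord joining the two letters, so it contributes a moment of $a$ of length less than $k$.

By induction (3.3) is determined by $\Phi(\mu)$, and therefore so is $\tau(r_1\cdots r_k)$. ∎

### 3.2 Proof of Theorem 1.2

By definition, $h\in{\rm Dom}(c_j^{1/2})$ if and only if $x_ih\in{\rm Dom}(a_i^{1/2})$ for all $i\in I_j$. In that case $\|c_j^{1/2}h\|^2=\sum_{i\in I_j}\|a_i^{1/2}x_ih\|^2$. Hence there is a partial isometry $(v_i)_{i\in I_j}:H\to H^{I_j}$ such that
$$
v_ic_j^{1/2}=a_i^{1/2}x_i,\qquad\sum_{i\in I_j}v_i^*a_i^{1/2}x_i=c_j^{1/2}\qquad\text{on }{\rm Dom}(c_j^{1/2}).\tag{3.4}
$$
These statements remain true for the amplifications to the Fock spaces.

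Define $U:\mathcal F_J\to\mathcal F_I$ recursively in the degree by
$$
Uh:=h,\qquad U(h\otimes f\delta_j\otimes\zeta):=\sum_{i\in I_j}h\otimes f\delta_i\otimes v_iU\zeta\qquad(h\in H).
$$
By induction $U$ is a degree-preserving contraction, and $U^*h=h$. It does not act on the leftmost factor. So $U$ and $U^*$ intertwine the actions of $B(H)$ and of $c_j^{1/2}$, domains included.

Let $s_j'(f)$ be the creation operators on $\mathcal F_J$ built from $\xi'$. Evaluating on elementary tensors and using $x_i^*\xi=\xi'$, we get
$$
s_i(f)^*x_iU=v_iUs_j'(f)^*\quad(i\in I_j),\qquad Us_j'(f)=\sum_{i\in I_j}x_i^*s_i(f)v_iU.\tag{3.5}
$$

Fix $j$ and $y>0$. The spectral subspace of $W_j$ for $[0,y]$ is
$$
\mathcal N=\{\omega:x_i\omega\in\mathcal N_i(y)\text{ for all }i\in I_j\}.
$$
Let $\mathcal N'$ be that of $Y_j'$, and let $f\in L^2(0,1/y)$ be real. If $\zeta\in\mathcal N'$, then $U\zeta\in{\rm Dom}(c_j^{1/2})$, and (3.4) and (3.5) give
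$$
s_i(f)^*x_iU\zeta=\big({\textstyle\int f}\big)v_iUc_j^{1/2}\zeta=\big({\textstyle\int f}\big)a_i^{1/2}x_iU\zeta .
$$
Thus $U\mathcal N'\subset\mathcal N$. If $\omega\in\mathcal N$, then $\omega\in{\rm Dom}(c_j^{1/2})$, and the adjoint of the second relation in (3.5) gives
$$
s_j'(f)^*U^*\omega=\big({\textstyle\int f}\big)U^*\sum_{i\in I_j}v_i^*a_i^{1/2}x_i\omega=\big({\textstyle\int f}\big)c_j^{1/2}U^*\omega .
$$
Thus $U^*\mathcal N\subset\mathcal N'$. The two inclusions yield
$$
UQ_{Y_j'}(y)=Q_{W_j}(y)\,U\,Q_{Y_j'}(y)=Q_{W_j}(y)\,U .
$$

Hence $Ug(Y_j')=g(W_j)U$ for every bounded Borel function $g$. So $U$ intertwines the two products in the theorem. Since $U$ and $U^*$ are the identity on $H$, the two products have the same compression to $H$. ∎

### 3.3 Proof of Theorem 1.3

Let $a\sim\mu$ in $(M,E)$. Represent $M$ faithfully and normally on a space $H$ containing a unit vector $\xi$ which induces $\psi=\psi_0\circ E$. We define $\Theta(\mu)$ to be the law of $Y^\xi(a)$ with respect to $E\mathbb E$. By Lemma 2.5 and (2.5), it depends only on $\mu$ and $\psi_0$, and it is unchanged if the index set $I$ is enlarged. By Lemma 2.6, $\Theta$ preserves $\mathcal P_+^d(B)$.

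**Step 1: two laws.** Let $a\sim\mu$ and $b\sim\nu$ be free over $B$, and write $Y^\xi(a,b)=(Y^a,Y^b)$. The tuples $Y^a\sim\Theta(\mu)$ and $Y^b\sim\Theta(\nu)$ are free over $B$ by Lemma 2.7. By Theorem 1.2 with $x_i=1$, the tuple $(Y_j^a\vee Y_j^b)_j$ has the same law as $Y^\xi(a+b)$. This law is $\Theta(\mu\boxplus\nu)$.

**Step 2: powers.** Take $p\in M$ as in (2.2), and let $Y=Y^\xi(a)$. Lemma 2.7, with $M_2=W^*(B,p)$ and $I_2=\emptyset$, shows that $p$ is free from $Y$ over $B$. So $(Y_j[p])_j$ has law $\Theta(\mu)^{\vee_{\rm f}t}$ with respect to $E_p\mathbb E$.

Apply Theorem 1.2 with singleton blocks, $x_j=\sqrt t\,p$ and the unit vector $\xi'=\sqrt t\,p\xi$. It shows that $(Y_j[p])_j$ has the same law as $Y^{\xi'}(c)$, where $c_j=t\,pa_jp$. The vector $\xi'$ induces $\psi_0\circ E_p$, and $c\sim\mu^{\boxplus t}$ with respect to $E_p$. Hence this law is $\Theta(\mu^{\boxplus t})$.

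**Step 3: marginals.** From now on $a$ is finite. Let $\sigma$ be the $\psi$-law of $a_j$, and let $F$ be the distribution function of $Y_j$ under $\psi\mathbb E$. By (2.6),
$$
F(y)=\lambda/y\qquad\text{whenever } G_\sigma(\lambda)=1/y,\ \lambda>0.\tag{3.6}
$$
Letting $\lambda\downarrow0$ shows that $F(y)=0$ for the remaining $y>0$. For $B=\mathbb C$ and $d=1$, this is the distribution function of $\Phi(\pi^{-1}\boxtimes\sigma)$ found in [HU21, Proposition 3.1].

**Step 4: injectivity.** By (3.6), $G_\sigma(yF(y))=1/y$ whenever $F(y)>0$. So $\Theta(\mu)$ determines the $\psi$-law of each $a_j$. By the first formula in (2.6), it then determines all $E[\lambda(\lambda+a_j)^{-1}]$, and hence all moments of length one.

Let $k\ge2$, and suppose that the moments of length less than $k$ are determined. Since $\psi=\psi_0\circ E$, so are the corresponding $\psi$-moments. Let $r_l,Q_l$ be as in Lemma 2.6 for $(j_l,\lambda_l)$, and put $m=\beta_1r_2\beta_2\cdots r_{k-1}\beta_{k-1}$ with $\beta_l\in B$. It suffices to determine $E(r_1mr_k)$. We first show that
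$$
E\mathbb E(Q_1\beta_1Q_2\cdots\beta_{k-1}Q_k)-E\mathbb E(Q_1mQ_k)\tag{3.7}
$$
is determined.

By Lemma 2.5, $Q_l-r_l$ is a bounded strong limit of linear combinations of ordered words in the $s_{j_l}(f)$, their adjoints, and functions of $a_{j_l}$. The approximation depends only on $\lambda_l$ and the $\psi$-law of $a_{j_l}$. So (3.7) is a limit of linear combinations of terms $E\mathbb E(X_1\beta_1\cdots\beta_{k-1}X_k)$. Each $X_l$ is either $r_l$ or such a word, and $X_l$ is a word for at least one $l$ with $1<l<k$.

Evaluate such a term by repeated use of (2.5). It vanishes unless all the letters $s^*,s$ are matched in noncrossing pairs $s_i^*\cdots s_i$. In that case it is a known constant times a product of $\psi$-moments and one $E$-moment.

Some pair has one end in an $X_l$ with $1<l<k$. Its other end lies in an $X_{l'}$ with $l'\ne l$ and $j_{l'}=j_l$. The moments formed inside this pair involve fewer than $k$ positions. In those formed outside it, the surviving factors of $X_l$ and $X_{l'}$ are adjacent functions of the same variable, so they merge. All these moments therefore have length less than $k$, and (3.7) is determined.

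By (2.6), we conclude that $\Theta(\mu)$ determines
$$
E\mathbb E(Q_1mQ_k)=E(r_1mr_k)+\psi(r_1mr_k)\,E(\Gamma).
$$
Here $E(\Gamma)\ge0$ is a known moment of length one. Applying $\psi_0$ and dividing by $1+\psi(\Gamma)$, we obtain $\psi(r_1mr_k)$, and then $E(r_1mr_k)$. ∎

### 3.4 Proof of Theorem 1.4

Let $a\sim\mu$ on $(H_1,\Omega)$. Put $H=H_1\oplus\mathbb C\xi$ and extend $a$ by zero. We define $\Xi(\mu)$ to be the law of $Y^\xi(a)$ with respect to $\varphi\mathbb E$. Under $\psi$, the tuple $a$ has the law of $(0,\dots,0)$. So $\Xi(\mu)$ depends only on $\mu$, by Lemma 2.5 and (2.5).

**Step 1: two laws.** Realize $a$ and $b$ on $H=\mathbb C\Omega\oplus H_1^\circ\oplus H_2^\circ\oplus\mathbb C\xi$, and put $M_k=\mathbb C1+B(H_k)$. The state $\psi$ is a character of $W^*(M_1,M_2)$, so $M_1$ and $M_2$ are free with respect to $\psi$. Moreover $M_k\cap\ker\psi=B(H_k)$.

Write $Y^\xi(a,b)=(Y^a,Y^b)$. Let $\mathcal A_1$ and $\mathcal A_2$ be the non-unital algebras generated by the $g(Y^a_j)$ and by the $g(Y^b_j)$, respectively, where $g(0)=0$. The vector $\xi$ belongs to all the spaces (1.3). Hence every $X\in\mathcal A_k$ annihilates $\xi$, and so $\mathbb E(X)\in B(H_k)$. For alternating products, (2.8) with $E=\psi$ gives
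$$
\varphi\mathbb E(X_1\cdots X_n)=\varphi\big(\mathbb E(X_1)\cdots\mathbb E(X_n)\big)=\prod_l\varphi\mathbb E(X_l).
$$
Thus $Y^a$ and $Y^b$ are Boolean independent. Theorem 1.2 with $x_i=1$ now yields $\Xi(\mu\uplus\nu)=\Xi(\mu)\vee_{\rm b}\Xi(\nu)$.

**Step 2: powers.** Return to $H=H_1\oplus\mathbb C\xi$ and $Y=Y^\xi(a)$. We have $x_t\xi=\xi$. By Theorem 1.2, $\Xi(\mu^{\uplus t})$ is the law of $(Y_j[x_t])_j$, where $x_t$ acts on the leftmost factor. The subspace
$$
\bigoplus_{n\ge0}(\mathbb C\xi\otimes K_I)^{\otimes n}\otimes H
$$
contains $\Omega$ and reduces $B(H_1)$ and all $s_j(f)$. It therefore reduces $Y$ and $x_t$. On this subspace, the amplification of $P_\Omega$ is the rank-one projection onto $\mathbb C\Omega$. By (2.3), the law in question is $\Xi(\mu)^{\vee_{\rm b}t}$.

**Step 3: marginals and injectivity.** Let $a$ be finite. By Lemma 2.6, $Y$ is finite. Since $\psi(r)=1$, we have $\mathbb E(Q_{Y_j}(y))=y(y+a_j)^{-1}$. For $d=1$ this gives
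$$
\Xi(\mu)([0,y])=\int\frac y{y+u}\,d\mu(u),
$$
which is the formula of [HU21, Proposition 3.7].

Injectivity follows from the induction in Step 4 of Section 3.3, with $B=\mathbb C$ and $E=\varphi$. The relation $\psi=\psi_0\circ E$ was used there only to determine $\psi$-moments, and now these are all known in advance. ∎

## 4 Examples

### 4.1 The one-variable identities

Let $\mu\in\mathcal P_+$, and write $\nu^{\leftarrow}$ for the quantile function of a measure $\nu$. If $q=\lambda G_\mu(\lambda)<1$, the $q$-quantiles of $\Xi(\mu)$, $\Theta(\mu)$ and $\Phi(\mu)$ are $\lambda$, $\lambda/q$ and $\lambda(1-q)/q$. For $q\le\mu(\{0\})$ all three vanish. Hence
$$
\Phi(\mu)^{\leftarrow}(q)=(1-q)\,\Theta(\mu)^{\leftarrow}(q)=\frac{1-q}q\,\Xi(\mu)^{\leftarrow}(q),\qquad0<q<1.
$$

A $t$-th max-power moves the quantile at level $q$ to a level $q'$. In the free case $1-q'=t(1-q)$, and in the Boolean case $(1-q')/q'=t(1-q)/q$. So Theorems 1.3 and 1.4 contain both identities (1.1), and this factor $t$ is the source of the dilation $D_{1/t}$. The proofs of these two theorems do not use (1.1).

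### 4.2 Dependent summands

Let $P$ be a projection with $0<\psi(P)<1$, and let $(Y_1,Y_2)=Y^\xi(P,1-P)$. By Theorem 1.2 and (3.6), $Y_1\vee Y_2$ has the Pareto law $\Theta(\delta_1)$, with distribution function $\max\{1-1/y,0\}$. This differs from the free max-convolution of the laws of $Y_1$ and $Y_2$. Indeed, $\Theta$ is injective, and the free convolution of the two Bernoulli laws has positive variance.

In the same way, classically independent $a_1\sim\mu$ and $a_2\sim\nu$ give variables $Y_1\sim\Theta(\mu)$ and $Y_2\sim\Theta(\nu)$ with $Y_1\vee Y_2\sim\Theta(\mu*\nu)$.

### 4.3 Stable laws and multivariate extreme values

Let $0<\alpha<1$, and suppose that $\mu\in\mathcal T^d_+$ satisfies $\mu^{\boxplus n}=D_{n^{1/\alpha}}(\mu)$ for all $n$. For instance, each $a_j$ may be a linear combination, with nonnegative coefficients, of a fixed finite free family of positive strictly $\alpha$-stable variables for $\boxplus$.

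Since $\Phi$ commutes with dilations, Theorem 1.1 gives
$$
\Phi(\mu)^{\vee_{\rm f}n}=D_{n^{(1-\alpha)/\alpha}}(\Phi(\mu)).
$$
Thus $\Phi$ embeds these stable joint laws into the freely max-stable joint laws. For $d=1$ this is the correspondence between free stable and Pareto laws in [U20, Section 4.1].

### 4.4 Bi-free convolutions

A pair $(a_1,a_2)$ in a tracial space defines a probability measure $\sigma$ on $[0,\infty)^2$ by
$$
\int g_1\otimes g_2\,d\sigma=\tau(g_1(a_1)g_2(a_2)).
$$
It is the joint law of left multiplication by $a_1$ and right multiplication by $a_2$. Every probability measure on $[0,\infty)^2$ arises in this way, from a commuting pair. Left and right multiplications on a free product are bi-free. So for free pairs, sums and maxima correspond to Voiculescu's bi-free convolutions $\boxplus\boxplus$ and $\vee\vee$ [V14, V15].

Suppose that $\sigma$ has compact support and non-Dirac marginals $\sigma_1,\sigma_2$. In (3.1), $L_1$ and $L_2$ are free over $W^*(a)$. By (3.2), the planar measure $\Phi_2(\sigma)$ of $(L_1,L_2)$ therefore depends only on $\sigma$, and
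$$
\Phi_2(\sigma)\big([0,k_{\sigma_1}(\lambda_1)]\times[0,k_{\sigma_2}(\lambda_2)]\big)=\int\frac{\lambda_1\lambda_2\,d\sigma(u_1,u_2)}{(\lambda_1+u_1)(\lambda_2+u_2)},\qquad\lambda_1,\lambda_2>0.
$$
Reading Theorem 1.1 on moments of length two, we obtain
$$
\Phi_2\big(D_{1/n}(\sigma^{\boxplus\boxplus n})\big)=\Phi_2(\sigma)^{\vee\vee n},\qquad n\in\mathbb N .
$$
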